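# NEARLY LINEAR UPPER-LEVEL QUERY COMPLEXITY FOR BILEVEL PROBLEMS WITH SUBMODULAR LOWER LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In bilevel optimization with a submodular lower level (LL), the LL energy is often an explicit model, while the upper-level (UL) cost may require a simulation or a measurement. We ask how many UL evaluations are needed to compute the value-gap penalty. Under relative submodularity, the UL cost need not be submodular and the penalized objective can have arbitrarily large range. Existing nearly linear bounds therefore do not apply, and general methods use about $d^2$ evaluations on $d$ binary variables. We show that $\widetilde{\mathcal O}(d(\Delta/\varepsilon)^3)$ UL evaluations suffice for additive error $\varepsilon$, where $\Delta$ bounds the range of the UL cost alone. The bound is independent of the LL energy and the penalty parameter, covers the optimistic objective itself, and is optimal in $d$ up to logarithms. It also gives nearly linear query bounds for minimizing a submodular function that is uniformly close to a known one, or is bounded only on a ring family.

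## 1 INTRODUCTION

Bilevel optimization lets a continuous design $x$ anticipate a discrete response $y$. Anonymous (2026) studies the case where $y\in\mathcal Y=\{0,1\}^d$ minimizes a submodular energy $g(x,\cdot)$. The optimistic objective is

$$\phi(x):=\min_{y\in\mathcal Y^\star(x)}f(x,y),\qquad \mathcal Y^\star(x):=\arg\min_{y\in\mathcal Y}g(x,y). \tag{1}$$

The BiGAP method of that paper works with the value-gap penalty

$$p_\gamma(x):=\min_{y\in\mathcal Y}\{f(x,y)+\gamma(g(x,y)-v(x))\},\qquad v(x):=\min_{y\in\mathcal Y}g(x,y). \tag{2}$$

It assumes *relative submodularity*: $f+\beta g$ is submodular in $y$ for some $\beta\ge0$. For $\gamma\ge\beta$, the penalty then takes two calls to submodular function minimization (SFM), and the analysis charges one unit per call.

These two calls can have very different costs. One involves only the model $g$. The other involves $f$, which may be the simulated performance of a circuit partition. After scaling, however, the two objectives differ only by the bounded function $f/\gamma$, so knowing the first should help with the second.

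Three obstacles separate this intuition from the nearly linear SFM algorithms of Chakrabarty et al. (2017) and Axelrod et al. (2020). The first is **T1) unbounded range:** their cost is polynomial in the range of $f+\gamma g$, which diverges as $\gamma\to\infty$. Treating $g$ as a known regularizer meets **T2) a non-submodular remainder:** $f$ alone has neither the monotone marginals nor the short greedy vectors that these algorithms use. Restricting to good LL responses meets **T3) the lack of a bounded extension:** extending a submodular function from a sublattice to the cube can multiply its range by $\Omega(d)$ (Example 1). We therefore ask:

**(Q)** *If the LL is known, how many UL evaluations does it take to compute* (1) *and* (2)*?*

At any fixed accuracy relative to the range of $f$, the answer is $d$ up to logarithmic factors. The paper establishes the following.

**C1) Geometry of near-optimal responses.** Section 2 shows that logarithmically many samples from an LL sublevel set define a metric on the coordinates. Every perturbation with a small Lipschitz constant in this metric keeps the LL energy bounded.

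**C2) Nearly linear UL complexity.** Section 3 gives RelSFM, which uses $\widetilde{\mathcal O}(d(\Delta/\varepsilon)^3)$ UL evaluations for every $g$ and every $\gamma\in[\beta,\infty]$. Proposition 1 gives an $\Omega(d)$ lower bound.

**C3) Warm starts, ring families and constraints.** Section 4 derives bounds for these three settings. It also lowers the accuracy exponent of Axelrod et al. (2020) for continuous submodular minimization from six to four.

**Related work.** Cutting-plane methods solve general SFM with $\widetilde{\mathcal O}(d^2)$ evaluations (Lee et al., 2015; Jiang, 2022). See Ene & Nguyen (2026) for recent work on strongly polynomial running time. Nearly linear bounds are known when the whole function has small range (Chakrabarty et al., 2017; Axelrod et al., 2020) or a sparse minimizer (Graur et al., 2023). Sakaue & Oki (2022) analyze warm starts from a predicted *solution*, whereas we start from a predicted *function*. Anonymous (2026, Remark 3) reuses solver states but claims no saving, noting that successive objectives can differ by a non-submodular function. Table 1 compares the bounds.

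| Method | Extra requirement | UL evaluations for (2) |
|---|---|---|
| Lee et al.; Jiang | None | $\widetilde{\mathcal O}(d^2)$ |
| Axelrod et al. | Finite $\gamma$ | $\widetilde{\mathcal O}(d(\Delta+\gamma\operatorname{osc}g)^2/\varepsilon^2)$ |
| Graur et al. (2023) | $s$-sparse minimizer | $\widetilde{\mathcal O}(d\operatorname{poly}(s))$ |
| **RelSFM** | **None** | $\widetilde{\mathcal O}(d\Delta^3/\varepsilon^3)$ |

Table 1: UL query bounds under relative submodularity. RelSFM is subquadratic when $\Delta/\varepsilon\le d^{1/3-\Omega(1)}$. When $\gamma\operatorname{osc}g=\mathcal O(\Delta)$, Axelrod et al. have the better accuracy exponent.

Several ingredients are borrowed. The outer loop is continuous exponential weights (Cover, 1991; Bubeck & Eldan, 2015). Proposition 2 uses the ring-family extension in Schrijver (2000). Proposition 3 uses the interpolation proof of the Sudakov–Fernique inequality (Chatterjee, 2005). Proposition 4 is in the spirit of multiscale transshipment preconditioners (Sherman, 2017). Proposition 5 adapts subsampling by magnitude from streaming algorithms (Indyk & Woodruff, 2005).

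**Notation.** We fix $x$ and omit it, and identify binary vectors with sets. Write $\operatorname{osc}h:=\max h-\min h$ and $\partial_bh(S):=h(S\cup\{b\})-h(S\setminus\{b\})$. The Lovász extension $\widehat h:\mathbb R^d\to\mathbb R$ equals $\int_0^1h(\{i:u_i>\tau\})\,d\tau$ on $[0,1]^d$. For submodular $h$, it is convex, submodular, and has constant slope along $\mathbf 1$. Its subgradients are convex combinations of greedy vectors, which list the marginals along a maximal chain (Fujishige, 2005). The positive and negative parts of a greedy vector each sum to at most $\operatorname{osc}h$. In our bounds, $\widetilde{\mathcal O}$ hides powers of $\log(2d\Delta/\varepsilon)$.

## 2 THE VALUE-GAP PENALTY AS A QUERY PROBLEM

Section 2.1 sets up the model and normalizes it. Section 2.2 constructs the perturbations that the algorithm queries.

### 2.1 Model, Lower Bound, and Normalization

**Assumption 1** (Relative submodularity). *The functions $g$ and $f+\beta g$ are submodular for some $\beta\ge0$, and a positive bound $\Delta\ge\operatorname{osc}f$ is given.*

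We take $\gamma\in[\beta,\infty]$ with $\gamma>0$, and $0<\varepsilon\le\Delta$. A label is *$\varepsilon$-optimal* if its value in (2) is at most $p_\gamma+\varepsilon$. With the convention $\infty\cdot0=0$, we have $p_\infty=\phi$. An object is *known* if it can be computed without evaluating $f$.

**Proposition 1** (Linear lower bound). *There is a graph-cut energy $g$ such that, for $\beta=2$, $\Delta=1$ and every $\gamma\in[2,\infty]$, estimating $p_\gamma$ with error below $1/2$ and success probability $2/3$ requires at least $(d+1)/3$ UL evaluations.*

Appendix A.1 proves this bound. Every minimizer in (2) lies in $\mathcal N:=\{y:g(y)-v\le\Delta/\gamma\}$, which lets us remove $\gamma$ from the problem.

**Proposition 2** (Polynomial range). *Under Assumption 1, finding an $\varepsilon$-optimal label reduces to finding an $(\varepsilon/\Delta)$-minimizer of a submodular function $F$ on at most $d$ variables. There are a known submodular $G$ and a known label $y^\circ$ with*

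$$0\le G\le4d^3,\qquad |F-G|\le1,\qquad F(y^\circ)=G(y^\circ)=0. \tag{3}$$

*The set $\{G\le1\}$ is $\mathcal N$ with its constant coordinates deleted. The reduction uses $\mathcal O(d^2)$ SFM calls on $g$ and one UL evaluation. Each evaluation of $F$ costs one UL evaluation.*

See Appendix A.2 for the construction. From now on $d$ denotes the number of remaining variables. The next example shows that no extension can in general make the range constant.

**Example 1** (Extensions have large range). On the lattice $\{(i,j)\in\mathbb Z^2:0\le j\le i\le k\}$, let $f(i,j)=\mathbf 1\{i=j\}$. This is a convex function of $i-j$, so it is submodular. Encode $i$ and $j$ in unary, giving $d=2k$. The greedy vector along the chain next to the diagonal has $\ell_1$ norm $d$. The one along the chain through $(k,0)$ has norm $2$. Adding a modular function does not change their difference. Hence every submodular extension to the cube has oscillation at least $(d-2)/4$, even after a modular correction.

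### 2.2 The Geometry of Near-Optimal Responses

Fix a known compact convex set $K$ with

$$\{y\in\mathcal Y:G(y)\le1\}\subseteq K\subseteq\{u\in[0,1]^d:\widehat G(u)\le1\}. \tag{4}$$

By (3), $K$ contains a minimizer $y^\star$ of $F$. For a large absolute constant $C_0$, set

$$n=\lceil1000\,d\Delta/\varepsilon\rceil,\qquad L=\lceil C_0\log n\rceil,\qquad J=\lceil10\log_2n\rceil,$$
$$Q=J(L+1)^2,\qquad \sigma=\frac1{24QL^3},\qquad \Gamma=\frac{20000\,QL^4}{\sigma}.$$

A quantity is *negligible*, written $\mathrm{negl}$, if its size is at most $e^{-\Omega(L)}\operatorname{poly}(n,L)$, with constants independent of $C_0$. Only finitely many such bounds occur. We choose $C_0$ so that each is below $n^{-10}$.

Let $\mu$ be a log-concave distribution on $K$ with mean $\bar u$. Write $\|a\|_\mu$ for the standard deviation of $\langle a,U\rangle$ when $U\sim\mu$. Draw independent samples $U^1,V^1,\dots,U^L,V^L\sim\mu$, let $\bar U$ be their average, and put $X^l=U^l-V^l$. Coordinate $i$ receives the position $X_i=(X_i^1,\dots,X_i^L)\in[-1,1]^L$.

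Add a dummy coordinate $0$, with $X_0=0$, basis vector $e_0=0$, and $a_0=0$ for all $a\in\mathbb R^d$. Define $\rho(i,j):=\|X_i-X_j\|_\infty$. A vector $a$ is *$\alpha$-Lipschitz* if $|a_i-a_j|\le\alpha\rho(i,j)$ for all $0\le i,j\le d$.

**Proposition 3** (Room for Lipschitz moves).

*(i) Except with negligible probability,*

$$\|e_i-e_j\|_\mu\le4\rho(i,j)\quad\text{for all }0\le i,j\le d. \tag{5}$$

*(ii) For every outcome of the samples, every $1/(4L^2)$-Lipschitz vector $a$ satisfies $\bar U+a\in[0,1]^d$ and $\widehat G(\bar U+a)\le3$.*

The proof appears in Appendix A.3. Part (ii) addresses **T1** and **T3**. Convexity alone gives room in the $L$ sampled directions, and submodularity extends this to all Lipschitz directions. We next express a general vector through a few families of such directions.

**Proposition 4** (Disjoint bumps). *From the samples one can construct vectors $\psi_b,r_b\in\mathbb R^d$, with the indices $b$ split into $Q$ classes of size at most $d$, such that:*

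*(i) Each $\psi_b$ is nonnegative and $3$-Lipschitz. Within a class, the $\psi_b$ have disjoint supports.*

*(ii) $\|r_b\|_1\le2^{J+1}$, and $\|r_b\|_\mu\le24$ whenever (5) holds.*

*(iii) Every $a\in\mathbb R^d$ satisfies*

$$\Big\|a-\sum_b\langle r_b,a\rangle\psi_b\Big\|_\infty\le\max\{|a_i-a_j|:\rho(i,j)\le2n^{-10}\}.$$

Appendix A.4 builds these vectors from hat functions at $J$ scales.

## 3 RelSFM: MINIMIZATION RELATIVE TO A KNOWN LL

The bumps in one class move disjoint sets of coordinates. Switching them on and off therefore defines a new submodular function on a cube, to which we apply the following sampler.

**Proposition 5** (Sampling average marginals). *Let $h:\{0,1\}^N\to[0,n^3]$ be submodular, with $N\le n$ and unknown maximum $R$. Let $D_b:=\mathbb E\,\partial_bh(S)$ for uniform $S$. With $\mathcal O(L^4)$ evaluations one can produce $\widehat D\in\mathbb R^N$ such that $\|\widehat D\|_1\le32L^2R$ always and $\|\mathbb E\widehat D-D\|_1$ is negligible.*

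The sampler is described and analyzed in Appendix B.1. It needs no stored gradient. We apply it to the full penalized objective, which avoids **T2**.

RelSFM runs in phases. A phase receives $\kappa\in[\varepsilon/\Delta,1]$ and $\underline F\ge-1$ with $\underline F\le\min F\le\underline F+\kappa$. It works with $\Phi:=F-\underline F$, so that

$$0\le\Phi\le G+2\le n^3,\qquad \Phi^\star:=\min\Phi\le\kappa. \tag{6}$$

Let $\lambda=\kappa/1000$. Given a center $\tilde u\in K$ and a coefficient vector $\xi$, define

$$z'(\xi):=\bar U+\sigma\sum_b\xi_b\psi_b,\qquad z(\xi):=(1-\lambda)\tilde u+\lambda z'(\xi). \tag{7}$$

**Algorithm 1** DIRECTION

1. Draw a uniform class $\mathcal C$ and independent standard Gaussian vectors $\xi,\xi'$. Return $0$ if $\|\xi\|_\infty>L$ or $\|\xi'\|_\infty>L$.
2. For $S\subseteq\mathcal C$, let $\xi^S_b$ be $\max(\xi_b,\xi_b')$ on $S$, $\min(\xi_b,\xi_b')$ on $\mathcal C\setminus S$, and $\xi_b$ outside $\mathcal C$. Define $Y_\tau(S):=\{i:z(\xi^S)_i>\tau\}$.
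3. Draw uniform subsets $S_1,\dots,S_L\subseteq\mathcal C$. Set $\omega(\tau):=2+8\max_lG(Y_\tau(S_l))$ and $I:=\int_0^1\omega(\tau)\,d\tau$.
4. Draw $\tau\in[0,1]$ with density $\omega/I$. Apply Proposition 5 to $h_\tau:=\Phi\circ Y_\tau$, obtaining $\widehat D$.
5. Return
$$\widehat w:=\frac{QI}{2\lambda\sigma\,\omega(\tau)}\sum_{b\in\mathcal C}|\xi_b-\xi_b'|\,\widehat D_b\,r_b.$$

Only step 4 evaluates the UL. Let $w(u)$ be a greedy subgradient of $\widehat\Phi$ at $u$, so $\|w(u)\|_1\le n^4$. For standard Gaussian $\xi$, put $\bar w:=\mathbb E\,w(z(\xi))$ and $\bar\Phi:=\mathbb E\,\widehat\Phi(z(\xi))$.

**Proposition 6** (Accuracy of the direction). *Algorithm 1 uses $\mathcal O(L^4)$ UL evaluations, and $\|\widehat w\|_1\le\operatorname{poly}(n,L)$ always. Conditional on $\tilde u$ and on samples satisfying (5):*

*(i) $\mathbb E\widehat w=\sum_b\langle\bar w,\psi_b\rangle r_b$, up to a negligible $\ell_1$ error.*

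*(ii) $\|\widehat w\|_\mu\le\Gamma/\lambda$ except with negligible probability, and $\mathbb E\|\widehat w\|_\mu^2\le2\Gamma^2\bar\Phi/\lambda^2+\mathrm{negl}$.*

*(iii) $\langle\bar w,\tilde u-y^\star\rangle\ge\bar\Phi-\Phi^\star-10\lambda-\mathrm{negl}$.*

Appendix B.2 contains the proof. The variance in (ii) depends only polylogarithmically on $d$, in the norm that exponential weights requires. It is also proportional to $\bar\Phi$, which saves one power of the accuracy.

**Algorithm 2** RelSFM, one phase

1. Set $\eta=\lambda^2/(1200\,\Gamma^2)$ and $T=\lceil1000(1+\dim K)\log n/(\eta\kappa)\rceil$. Let $\mu_1$ be uniform on $K$.
2. For $t=1,\dots,T$:
   - Let $\tilde u$ be the average of $n^{20}L$ samples from $\mu_t$.
   - Draw the samples and build the bumps of Section 2.2 for $\mu=\mu_t$.
   - Draw a fresh Gaussian $\xi$ and a uniform $\tau\in[0,1]$. Evaluate $F$ at $y^t:=\{i:z(\xi)_i>\tau\}$.
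   - Obtain $\widehat w^t$ from Algorithm 1, and set $\mu_{t+1}(du)\propto e^{-\eta\langle\widehat w^t,u\rangle}\mu_t(du)$.
3. Return the best $y^t$.

**Convergence analysis.** Start with $\underline F=-1$ and $\kappa=1$. Run each phase $\mathcal O(\log(n/\delta))$ times and keep the best label $y$. Stop if $\kappa/2\le\varepsilon/\Delta$. Otherwise replace $\underline F$ by $\max\{\underline F,F(y)-\kappa/2\}$ and halve $\kappa$.

**Theorem 1** (UL query complexity). *Suppose Assumption 1 holds. Let $\gamma\in[\beta,\infty]$ be positive, $0<\varepsilon\le\Delta$, and $0<\delta\le1/2$. With probability at least $1-\delta$, RelSFM finds an $\varepsilon$-optimal label, and hence $p_\gamma$ within $\varepsilon$, using*

$$\widetilde{\mathcal O}\big(d\,(\Delta/\varepsilon)^3\log(1/\delta)\big)$$

*UL evaluations. It can be implemented with $\operatorname{poly}(d,\Delta/\varepsilon,\log(1/\delta))$ evaluations of $g$ and real arithmetic operations. If LL computation is unrestricted, the leading factor $d$ can be replaced by $1+\dim\operatorname{conv}\mathcal N$.*

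Theorem 1 is proved in Appendix B.3. Neither $\beta$, $\gamma$ nor the range of $g$ enters the bound, even inside a logarithm. Together with Proposition 1, it answers **(Q)**.

## 4 EXTENSION: WARM STARTS, RING FAMILIES, AND COUPLED CONSTRAINTS

The following statements hold with probability at least $1-\delta$, with the factor $\log(1/\delta)$ suppressed. The first shows that a known nearby objective saves queries even when the difference is not submodular.

**Corollary 1** (Warm start from a function). *Let $h_0$ be a known submodular function, and let $h$ be submodular with $|h-h_0|\le M$. For $0<\varepsilon\le M$, an $\varepsilon$-minimizer of $h$ can be found with $\widetilde{\mathcal O}(d(M/\varepsilon)^3)$ evaluations of $h$. If $h$ is integer-valued and $M\ge1$, an exact minimizer takes $\widetilde{\mathcal O}(dM^3)$ evaluations.*

**Corollary 2** (Ring families and continuous domains).

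*(i) Let $\mathcal L\subseteq\{0,1\}^d$ be given by implications $y_i\le y_j$. Let $h$ be submodular on $\mathcal L$, with oscillation at most $\Delta$ there. An $\varepsilon$-minimizer takes $\widetilde{\mathcal O}(d(\Delta/\varepsilon)^3)$ evaluations, all inside $\mathcal L$.*

*(ii) Let $h:[0,1]^N\to\mathbb R$ be submodular and $\Lambda$-Lipschitz in $\ell_\infty$. For $0<\varepsilon\le\Lambda$, an $\varepsilon$-minimizer takes $\widetilde{\mathcal O}(N(\Lambda/\varepsilon)^4)$ evaluations.*

Part (ii) improves the query bound $\widetilde{\mathcal O}(N(\Lambda/\varepsilon)^6)$ of Axelrod et al. (2020, Theorem 3).

Now impose known constraints $c(y)\le0$ on both minima in (2), where $c:\mathcal Y\to[-C,C]^m$ has submodular components. As in Anonymous (2026, Proposition 4), assume exact Lagrangian support in a known box:

$$\min_{c(y)\le0}\{f(y)+\gamma g(y)\}=\max_{\nu\in[0,B]^m}\min_{y\in\mathcal Y}\{f(y)+\gamma g(y)+\nu^\top c(y)\}. \tag{8}$$

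**Corollary 3** (Coupled constraints). *Suppose Assumption 1 and (8) hold with finite positive $\gamma\ge\beta$. The constrained penalty can be estimated within $\varepsilon$ by $\mathcal O(m\log(2+mBC/\varepsilon))$ calls to RelSFM, each with the same $\Delta$ and $\varepsilon$, and no other UL evaluations.*

All three corollaries are proved in Appendix C.

## 5 CONCLUSIONS AND FUTURE WORK

Once the LL is known, the value-gap penalty and the optimistic value can be approximated with nearly linearly many UL evaluations. The result concerns a fixed design $x$ and is theoretical: the logarithmic factors and the polynomial LL work are large. We do not know whether the exponent three on $\Delta/\varepsilon$ is optimal, or whether the total running time can also be made nearly linear.

# SUPPLEMENTARY MATERIAL

## A PROOFS FOR THE MODEL AND ITS GEOMETRY

**Setup.** The appendices use two published facts.

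**(F1)** A real log-concave variable $Z$ with standard deviation $s>0$ has density at most $1/s$, and $\mathbb P(|Z-\mathbb EZ|>ts)\le e^{1-t}$ (Lovász & Vempala, 2007, Section 5). For $s\le1/2$, integrating the tail gives

$$\log\mathbb Ee^{Z-\mathbb EZ}\le e\int_0^\infty(e^t-1)e^{-t/s}\,dt=\frac{es^2}{1-s}\le6s^2. \tag{9}$$

Linear images of log-concave distributions are log-concave or point masses, so (9) applies to $\langle a,U\rangle$.

**(F2)** If $h\ge0$ is submodular and $S$ is uniform, then $\mathbb Eh(S)\ge\frac14\max h$ (Feige et al., 2011). Consequently, $h(S)\ge\frac18\max h$ with probability at least $1/7$.

### A.1 Proof of Proposition 1

Let $g(y)=\sum_{i<j}(1-y_i)y_j$. It is nonnegative and vanishes exactly on the $d+1$ prefixes of $[d]$. All its mixed second differences equal $-1$. Thus $f+2g$ is submodular for every $f:\mathcal Y\to[0,1]$. A chain with freely chosen values is also used by Graur et al. (2020).

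If $f\equiv1$, then $p_\gamma=1$. Lowering $f$ to $0$ at one prefix gives $p_\gamma=0$. On the input $f\equiv1$, an algorithm making $q$ queries visits some prefix with probability at most $q/(d+1)$. Lowering $f$ there changes its output distribution by at most that amount in total variation. Correctness requires a change of at least $1/3$. □

### A.2 Proof of Proposition 2

Choose $y^\circ\in\mathcal Y^\star$, and put

$$G_0=\gamma(g-v)/\Delta,\qquad F_0=G_0+(f-f(y^\circ))/\Delta.$$

For finite $\gamma$, both functions are submodular. For $\gamma=\infty$, both are submodular on the lattice $\mathcal Y^\star$, because $g$ is constant there. Every minimizer $y$ of $F_0$ has $F_0(y)\le0$, so it lies in $\{G_0\le1\}=\mathcal N$.

Fix and delete the coordinates that are constant on $\mathcal N$. If none remain, the problem is solved. For each remaining $i$, let $\operatorname{cl}(i)$ be the intersection of the members of $\mathcal N$ containing $i$. Put $\operatorname{cl}(S)=\bigcup_{i\in S}\operatorname{cl}(i)$. The constant coordinates and the sets $\operatorname{cl}(i)$ are found by minimizing $g$ with one or two coordinates fixed.

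The closed sets form a lattice $\mathcal L\supseteq\mathcal N$. Each $\operatorname{cl}(i)$, and also $\varnothing$, is an intersection of at most $d$ members of $\mathcal N$. Every closed set is a union of at most $d$ such intersections. In particular, $\mathcal L=\mathcal Y^\star$ when $\gamma=\infty$.

A nonnegative submodular function is subadditive under both union and intersection. Therefore $0\le G_0\le d^2$ and $-1\le F_0\le d^2+1$ on $\mathcal L$. With $b=d^2+2$, define

$$F(S)=F_0(\operatorname{cl}S)+b\,|\operatorname{cl}S\setminus S|,\qquad G(S)=G_0(\operatorname{cl}S)+b\,|\operatorname{cl}S\setminus S|.$$

The function $H=F_0+b|\cdot|$ is submodular and nondecreasing on $\mathcal L$. Closure preserves unions, and $\operatorname{cl}(S\cap S')\subseteq\operatorname{cl}S\cap\operatorname{cl}S'$. Hence $H\circ\operatorname{cl}$ is submodular, and so is $F=H\circ\operatorname{cl}-b|\cdot|$. The same argument applies to $G$.

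The bounds (3) follow from the definitions. Sets that are not closed have $G>1$, so $\{G\le1\}=\mathcal N$. Finally, $\min F=\min F_0$ and $F_0(\operatorname{cl}S)\le F(S)$. Taking the closure therefore turns an $(\varepsilon/\Delta)$-minimizer of $F$ into an $\varepsilon$-optimal label. □

### A.3 Proof of Proposition 3

(i) Let $s=\|e_i-e_j\|_\mu>0$. Conditional on $V^l$, the density bound in (F1) gives $\mathbb P(|X_i^l-X_j^l|<s/4)\le1/2$. Thus (5) fails with probability at most $(d+1)^22^{-L}$.

(ii) For any $t_1,\dots,t_L\in[-1,1]$,

$$\bar U+\frac1{2L}\sum_lt_lX^l=\frac1{2L}\sum_l\big[(1+t_l)U^l+(1-t_l)V^l\big]\in K. \tag{10}$$

In particular, $\bar U_i\pm\rho(i,0)/(2L)\in[0,1]$. Since $|a_i|\le\rho(i,0)/(4L^2)$, both $\bar U+a$ and $\bar U-a$ lie in the cube.

Take independent standard Gaussians $\zeta,\zeta_1,\dots,\zeta_L$, and set

$$Z=\frac1{2L^2}\sum_l\zeta_lX^l,\qquad Z'=2\zeta a.$$

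The Lipschitz hypothesis gives

$$\mathbb E(Z_i'-Z_j')^2\le\frac{\rho(i,j)^2}{4L^4}\le\mathbb E(Z_i-Z_j)^2.$$

Let $\varphi$ be a mollification of $\widehat G$. Submodularity gives $\partial_{ij}\varphi\le0$ for $i\ne j$. The constant slope along $\mathbf 1$ gives $\sum_j\partial_{ij}\varphi=0$. For $W_t=\bar U+\sqrt t\,Z+\sqrt{1-t}\,Z'$, Gaussian integration by parts and these zero row sums yield

$$\frac d{dt}\mathbb E\varphi(W_t)=-\frac14\sum_{i\ne j}\mathbb E[\partial_{ij}\varphi(W_t)]\Big(\mathbb E(Z_i-Z_j)^2-\mathbb E(Z_i'-Z_j')^2\Big)\ge0.$$

The mollifications converge uniformly, so $\mathbb E\widehat G(\bar U+Z')\le\mathbb E\widehat G(\bar U+Z)$. By (10), $\bar U+Z\in K$ whenever all $|\zeta_l|\le L$. The complementary event contributes negligibly, because $\widehat G$ is $n^4$-Lipschitz in $\ell_\infty$. Hence $\mathbb E\widehat G(\bar U+Z')\le3/2$.

The function $\chi(t)=\frac12[\widehat G(\bar U+ta)+\widehat G(\bar U-ta)]$ is even and convex, so it is nondecreasing for $t\ge0$. Since $\mathbb E|2\zeta|\ge1$, Jensen's inequality gives $\chi(1)\le\mathbb E\chi(|2\zeta|)\le3/2$. As $\widehat G(\bar U-a)\ge0$, we conclude that $\widehat G(\bar U+a)\le3$. □

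### A.4 Proof of Proposition 4

For $1\le k\le J$, $q\in\mathbb Z^L$ and $0\le i\le d$, define the hat function

$$\theta_{k,q}(i):=\mathbb P_{t\sim\mathrm{Unif}[0,1)}\big(\lfloor2^kX_i+t\mathbf 1\rfloor=q\big).$$

At level $0$, use the single function $\theta_{0,0}\equiv1$. Let $\iota_k(q)\in\{0,\dots,d\}$ index a position nearest to $2^{-k}q$ in $\ell_\infty$, with $\iota_k(0)=0$. These functions have four properties.

1. They are nonnegative, $\sum_q\theta_{k,q}\equiv1$, and $\theta_{k,q}(0)=\mathbf 1\{q=0\}$.
2. Each $\theta_{k,q}$ is $2^{k+1}$-Lipschitz for $\rho$. Indeed, the admissible $t$ form an interval whose endpoints are $1$-Lipschitz functions of $2^kX_i$.
3. If $\theta_{k,q}(i)>0$, then $\|X_i-2^{-k}q\|_\infty\le2^{-k}$. Hence $\rho(i,\iota_k(q))\le2^{1-k}$.
4. Color $q$ by $\sum_lq_l\bmod(L+1)$. At one level, hats of the same color have disjoint supports. Indeed, as $t$ grows each coordinate of the floor increases at most once, so the distinct values of the floor have distinct colors.

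For $b=(k,q,q')$ with $1\le k\le J$ and $(q,q')\ne(0,0)$, set

$$\psi_b=2^{-k}\theta_{k,q}\,\theta_{k-1,q'},\qquad r_b=2^k\big(e_{\iota_k(q)}-e_{\iota_{k-1}(q')}\big).$$

Discard $b$ if $\psi_b=0$. The class of $b$ records $k$ and the two colors, so there are $Q$ classes, some possibly empty.

By properties 1 and 2, $\psi_b$ vanishes at the dummy coordinate and has Lipschitz constant at most $2^{-k}(2^{k+1}+2^k)=3$. Property 4 gives disjoint supports, and hence class sizes at most $d$. By property 3, the two indices in $r_b$ are within distance $6\cdot2^{-k}$. With (5), this proves (i) and (ii).

For (iii), let $(P_ka)_i=\sum_q\theta_{k,q}(i)\,a_{\iota_k(q)}$. Property 1 gives

$$P_ka-P_{k-1}a=\sum_{b=(k,q,q')}\langle r_b,a\rangle\psi_b,$$

where the omitted pair $(0,0)$ would contribute zero. Since $P_0a=0$, summing over $k$ gives $\sum_b\langle r_b,a\rangle\psi_b=P_Ja$. By property 3, $(P_Ja)_i$ is an average of values $a_j$ with $\rho(i,j)\le2^{1-J}\le2n^{-10}$. □

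## B PROOFS FOR THE METHOD

### B.1 Proof of Proposition 5

**The target estimator.** Let $\bar R$ be $16$ times the largest value of $h$ on $L$ uniform sets. Always $\bar R\le16R$. By (F2), $\bar R\ge2R$ except with negligible probability. Return $0$ if $\bar R=0$. For the bias analysis, condition on $\bar R\ge2R>0$.

Draw a uniform $S$. For $j=1,\dots,L$, independently draw $W_j\subseteq[N]$ by keeping each element with probability $2^{-j}$. Define

$$H_j=\{b\in W_j:2^{-j-1}\bar R<|\partial_bh(S)|\le2^{-j}\bar R\},\qquad D^\circ=\sum_j\sum_{b\in H_j}2^j\,\partial_bh(S)\,e_b.$$

Every marginal has size at most $\bar R/2$, and those of size at most $2^{-L-1}\bar R$ are negligible. So $\|\mathbb ED^\circ-D\|_1$ is negligible. It remains to find the sets $H_j$.

**The sampled marginals have small total size.** Fix $j$, and write $\pi=2^{-j}$, $W=W_j$, $S^-=S\setminus W$ and $S^+=S\cup W$. For $b\in W$, put

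$$M_b=\max\{\partial_bh(S^-),\,-\partial_bh(S^+),\,0\}.$$

By submodularity, $|\partial_bh(S')|\le M_b$ whenever $S^-\subseteq S'\subseteq S^+$. We claim that, except with negligible probability,

$$\sum_{b\in W}\min\{1,M_b/(\pi\bar R)\}\le L. \tag{11}$$

Reveal the elements in order, and let $\alpha_b=[\partial_bh(S^-\cap[b-1])]_+/\bar R\in[0,1]$. This number is determined before $b$ is revealed, and it dominates $[\partial_bh(S^-)]_+/\bar R$. For $P=\{b\in S^-:\alpha_b>0\}$, submodularity gives

$$\bar R\sum_{b\in S^-}\alpha_b\le\sum_{b\in P}\partial_bh(P\cap[b-1])=h(P)-h(\varnothing)\le\bar R.$$

The events $b\in W$ and $b\in S^-$ are disjoint, with probabilities $\pi$ and $(1-\pi)/2\ge1/4$. Use $e^t-1\le2t$ and $1-e^{-t}\ge t/2$ on $[0,1]$. Conditional on the earlier elements,

$$\mathbb E\exp\Big(\tfrac1{16}\mathbf 1\{b\in W\}\min\{1,\alpha_b/\pi\}-\mathbf 1\{b\in S^-\}\alpha_b\Big)\le1+\frac{\alpha_b}8-\frac{\alpha_b}8=1.$$

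Multiplying over $b$ gives $\mathbb E\exp\big(\frac1{16}\sum_{b\in W}\min\{1,\alpha_b/\pi\}\big)\le e$. This sum therefore exceeds $L/2$ with probability at most $e^{1-L/32}$. The same argument for the submodular function $h([N]\setminus\cdot)$ controls the terms $-\partial_bh(S^+)$. This proves (11), which implies $|H_j|\le2L$.

**Finding $H_j$.** In one trial, form $W'\subseteq W$ by keeping each element with probability $1/(16L)$. Fix $b\in H_j$ and assume (11). The part of the sum (11) over $W'\setminus\{b\}$ has mean at most $1/16$. By Markov's inequality, with probability at least $3/(64L)$ we have both

$$b\in W'\qquad\text{and}\qquad\sum_{b'\in W'\setminus\{b\}}M_{b'}<\pi\bar R/4.$$

On this event, every $A\subseteq W'$ satisfies

$$|h(S\triangle A)-h(S)|>\pi\bar R/4\iff b\in A.$$

To see this, flip $b$ first if it belongs to $A$. That flip changes $h$ by more than $\pi\bar R/2$, and all other flips together change it by less than $\pi\bar R/4$.

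Bisection of $W'$ thus finds $b$ with $\mathcal O(\log n)$ evaluations. Each trial checks its candidate for membership in $H_j$ with two more evaluations. After $L^2$ trials, all of $H_j$ has been found except with probability $Ne^{-3L/64}$.

**The output.** If more than $2L$ elements are found for some $j$, return $0$. Otherwise return the sum defining $D^\circ$, restricted to the elements found. Each term has size at most $\bar R$, so $\|\widehat D\|_1\le2L^2\bar R\le32L^2R$ always. The output equals $D^\circ$ except with negligible probability, and both vectors are polynomially bounded. The total cost is $\mathcal O(L\cdot L^2\log n)=\mathcal O(L^4)$ evaluations. □

### B.2 Proof of Proposition 6

**The query points are bounded.** At most two bumps per class are nonzero at a given pair of coordinates. For $\|\xi\|_\infty\le L$, the vector $\sigma\sum_b\xi_b\psi_b$ therefore has Lipschitz constant at most $6QL\sigma=1/(4L^2)$. Proposition 3(ii) and convexity give

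$$z(\xi),z'(\xi)\in[0,1]^d,\qquad \widehat G(z(\xi))\le3,\qquad \widehat G(z'(\xi))\le3. \tag{12}$$

Gaussian outcomes with an entry larger than $L$ in absolute value contribute negligibly to every expectation below, since the integrands grow at most polynomially.

**The sampler applies.** Suppose step 1 does not return. By Proposition 4(i), each coordinate $z(\xi^S)_i$ depends on the membership of at most one $b$ in $S$, and it is nondecreasing in that membership. Hence $Y_\tau$ preserves unions and intersections. Both $h_\tau$ and $G\circ Y_\tau$ are therefore nonnegative and submodular. Put $R_\tau=\max h_\tau$.

By (12),

$$2\le I\le2+8\sum_l\widehat G(z(\xi^{S_l}))\le26L.$$

With Propositions 4(ii) and 5, this gives the query count and the $\ell_1$ bound.

As $\tau$ varies, there are at most $2d+1$ distinct maps $Y_\tau$. Apply (F2) to each $G\circ Y_\tau$ and use (6). Except with negligible probability,

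$$R_\tau\le2+\max_SG(Y_\tau(S))\le\omega(\tau)\quad\text{for all }\tau. \tag{13}$$

**Part (i).** The convex Lipschitz function $\xi\mapsto\widehat\Phi(z(\xi))$ has partial derivatives $\lambda\sigma\langle w(z(\xi)),\psi_b\rangle$ almost everywhere. Gaussian integration by parts, and the independence of $\xi'$, give

$$\lambda\sigma\langle\bar w,\psi_b\rangle=\mathbb E[\xi_b\widehat\Phi(z(\xi))]=\mathbb E[(\xi_b-\xi_b')\widehat\Phi(z(\xi))].$$

Let $\mathcal C$ be the class of $b$. Condition on the unordered pairs $\{\xi_{b'},\xi'_{b'}\}$ for $b'\in\mathcal C$, and on all entries outside $\mathcal C$. Then $\xi=\xi^S$ for a uniform $S\subseteq\mathcal C$, and $\xi_b-\xi_b'$ is positive exactly when $b\in S$. When step 1 does not return, $\widehat\Phi(z(\xi^S))=\int_0^1h_\tau(S)\,d\tau$. Therefore

$$\lambda\sigma\langle\bar w,\psi_b\rangle=\mathbb E\Big[\tfrac12|\xi_b-\xi_b'|\int_0^1\mathbb E_S\,\partial_bh_\tau(S)\,d\tau\Big]+\mathrm{negl}.$$

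In step 5, the factor $Q$ compensates for choosing the class, and $I/\omega(\tau)$ compensates for choosing $\tau$. Proposition 5 now gives (i).

**Part (ii).** Using $|\xi_b-\xi'_b|\le2L$, $\|r_b\|_\mu\le24$ and $\|\widehat D\|_1\le32L^2R_\tau$, we obtain

$$\|\widehat w\|_\mu\le\frac{\Gamma}{\lambda}\cdot\frac{R_\tau}{\omega(\tau)}.$$

Under (13) this is at most $\Gamma/\lambda$. Moreover, (13), $I\ge2$ and (F2) give

$$\mathbb E_\tau\frac{R_\tau^2}{\omega(\tau)^2}=\frac1I\int_0^1\frac{R_\tau^2}{\omega(\tau)}\,d\tau\le\frac12\int_0^1R_\tau\,d\tau\le2\,\mathbb E_S\widehat\Phi(z(\xi^S)).$$

For uniform $S$, the vector $\xi^S$ is standard Gaussian. Averaging proves (ii).

**Part (iii).** Let $\|\xi\|_\infty\le L$, and abbreviate $z=z(\xi)$, $z'=z'(\xi)$ and $w=w(z)$. By (6) and (12),

$$\langle w,z'-z\rangle\le\widehat\Phi(z')-\widehat\Phi(z)\le5.$$

Since $z-\tilde u=\frac\lambda{1-\lambda}(z'-z)$, it follows that $\langle w,z-\tilde u\rangle\le10\lambda$. Convexity also gives $\langle w,z-y^\star\rangle\ge\widehat\Phi(z)-\Phi^\star$. Subtract and take expectations. □

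### B.3 Proof of Theorem 1

**The potential.** Fix a phase satisfying (6). Each $\mu_t$ is log-concave on the affine hull of $K$. Let $\bar u^t$ be its mean.

Let $\mu^\star$ be uniform on $y^\star+n^{-10}(K-y^\star)$, with mean $u^\star$. Put $\mathcal E_t=\mathrm{KL}(\mu^\star\|\mu_t)\ge0$. Then $\mathcal E_1=10\dim K\log n$ and $\|u^\star-y^\star\|_\infty\le n^{-10}$. The update gives the identity

$$\mathcal E_{t+1}-\mathcal E_t=-\eta\langle\widehat w^t,\bar u^t-u^\star\rangle+\log\mathbb E_{U\sim\mu_t}e^{-\eta\langle\widehat w^t,U-\bar u^t\rangle}. \tag{14}$$

Both terms are polynomially bounded, so events of negligible probability contribute negligibly. By Proposition 3(i) and Hoeffding's inequality, we may condition on samples that satisfy (5) and $\|\tilde u-\bar u^t\|_\infty\le n^{-10}$.

**The linear term.** The variational formula for relative entropy and (9) give $\langle a,u^\star-\bar u^t\rangle\le\mathcal E_t+3/2$ whenever $\|a\|_{\mu_t}\le1/2$. By scaling,

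$$|\langle a,\bar u^t-u^\star\rangle|\le\|a\|_{\mu_t}(2\mathcal E_t+3)\quad\text{for all }a.$$

Apply this to $a=e_i-e_j$ and use (5). For the vector $\bar u^t-u^\star$, the error in Proposition 4(iii) is then at most $8n^{-10}(2\mathcal E_t+3)$. Since $\|\bar w\|_1\le n^4$, Proposition 6(i) and (iii) yield

$$\begin{aligned}\mathbb E\langle\widehat w^t,\bar u^t-u^\star\rangle&\ge\langle\bar w,\bar u^t-u^\star\rangle-8n^{-6}(2\mathcal E_t+3)-\mathrm{negl}\\&\ge\bar\Phi-\Phi^\star-10\lambda-26n^{-6}-16n^{-6}\mathcal E_t-\mathrm{negl}.\end{aligned}$$

**The logarithmic term.** We have $\eta\Gamma/\lambda\le1/2$. By (9) and Proposition 6(ii), the last term of (14) has expectation at most

$$12\eta^2\Gamma^2\bar\Phi/\lambda^2+\mathrm{negl}=\eta\bar\Phi/100+\mathrm{negl}.$$

**One phase.** Let $\epsilon_t=\mathbb E\Phi(y^t)-\Phi^\star\ge0$. By (12), $\epsilon_t=\mathbb E\bar\Phi-\Phi^\star+\mathrm{negl}$. Use $\Phi^\star\le\kappa$, $10\lambda=\kappa/100$ and $\kappa\ge1000/n$, and note that $\mathrm{negl}/\eta$ is negligible. Taking full expectations in (14) gives

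$$\mathbb E\mathcal E_{t+1}\le(1+\alpha)\,\mathbb E\mathcal E_t-0.99\,\eta\epsilon_t+0.03\,\eta\kappa,\qquad\alpha:=16\eta n^{-6}.$$

The choice of $T$ gives $\mathcal E_1\le0.01\,\eta\kappa T$ and $\eta T\le2n\log n+1$. In particular, $\alpha T\le0.01$. Divide the recursion by $(1+\alpha)^t$ and sum over $t$:

$$\frac1T\sum_{t=1}^T\epsilon_t\le\frac{e^{0.01}}{0.99}\,(0.01+0.03)\,\kappa\le\frac\kappa{20}.$$

By Markov's inequality, the best $y^t$ is a $(\kappa/2)$-minimizer with probability at least $9/10$.

**All phases.** By (3), the initial bounds $-1\le\min F\le0$ are valid. After a successful phase, $F(y)-\kappa/2\le\min F\le F(y)$, so the updated bounds are valid too. There are $\mathcal O(\log n)$ phases, and with the stated repetitions all succeed with probability at least $1-\delta$.

One run of a phase makes

$$\mathcal O(L^4T)=\widetilde{\mathcal O}\big((1+\dim K)\,\kappa^{-3}\big)$$

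UL evaluations. Summing over the phases gives the main bound. The choice $K=\operatorname{conv}\{G\le1\}$ gives the refinement with $\dim\operatorname{conv}\mathcal N$.

**Computation.** Take $K$ to be the right-hand set in (4). Membership in $K$ costs at most $d+1$ evaluations of $G$. By (3) and convexity, $K$ contains the cube $y^\circ+n^{-3}([0,1]^d-y^\circ)$. Each $\mu_t$ has density proportional to $e^{-\langle a,u\rangle}$ on $K$, with $\|a\|_1\le\operatorname{poly}(n)$.

Such a distribution can be sampled to any inverse-polynomial total variation error with polynomially many membership queries and operations (Lovász & Vempala, 2007). A run draws polynomially many samples, so its success probability can be kept above $4/5$. The bumps and the step function $\omega$ have polynomial size. The SFM calls of Proposition 2 are strongly polynomial (Schrijver, 2000). None of these computations evaluates $f$. □

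## C PROOFS FOR THE EXTENSIONS

**Proof of Corollary 1.** Apply Theorem 1 with $g=h_0$, $f=h-h_0$, $\gamma=\beta=1$ and $\Delta=2M$. For integer-valued $h$, take $\varepsilon=1/2$. □

**Proof of Corollary 2.** (i) Let $\operatorname{cl}$ denote closure under the implications. Put $g(S)=|\operatorname{cl}S\setminus S|$ and $f(S)=h(\operatorname{cl}S)$. The extension argument of Appendix A.2 shows that $g$ and $f+\Delta g$ are submodular. Also $\mathcal Y^\star=\mathcal L$ and $\operatorname{osc}f\le\Delta$. Apply Theorem 1 with $\gamma=\infty$.

(ii) Let $k=\lceil\Lambda/\varepsilon\rceil$. The grid $\{0,1/k,\dots,1\}^N$ contains an $(\varepsilon/2)$-minimizer. In unary encoding, this grid is a ring family on $Nk$ variables, and $h$ has oscillation at most $\Lambda$ on it. Apply (i) with accuracy $\varepsilon/2$. □

**Proof of Corollary 3.** Let $q(\nu)$ be the inner minimum in (8), and let $q^\star$ be its maximum on the box. The function $q$ is concave, with oscillation at most $mBC$ on the box.

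Run the center-of-gravity method. At the current centroid $\nu^k$, call RelSFM with the known energy $g+(\nu^k)^\top c/\gamma$, which satisfies Assumption 1 with $\beta=\gamma$. Divide the failure probability equally among the calls. The returned label $y^k$ defines

$$\ell_k(\nu)=f(y^k)+\gamma g(y^k)+\nu^\top c(y^k).$$

This affine function satisfies $\ell_k\ge q$ and $\ell_k(\nu^k)\le q^\star+\varepsilon$. If it is constant, then $\ell_k(\nu^k)\ge q^\star$ and we stop. Otherwise retain the halfspace $\{\ell_k\ge\ell_k(\nu^k)\}$, which keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960).

Shrink the box about a maximizer by the factor $\min\{1,\varepsilon/(mBC)\}$. By concavity, $q\ge q^\star-\varepsilon$ on the smaller box. Comparing volumes, some point $\nu'$ of it is removed within $\mathcal O(m\log(2+mBC/\varepsilon))$ steps. At that step,

$$\ell_k(\nu^k)>\ell_k(\nu')\ge q^\star-\varepsilon.$$

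Thus $\max_k\ell_k(\nu^k)$ is within $\varepsilon$ of $q^\star$. The constrained penalty is $q^\star$ minus $\gamma$ times the constrained LL value, and that value requires no UL evaluation. □
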